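# Sufficient Descent and the Worst-Case Complexity of Memoryless and Limited-Memory BFGS Methods for Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Kou and Dai (J Optim Theory Appl, 165, 209–224, 2015) observed that the self-scaling memoryless BFGS (SSML-BFGS) method becomes faster when its third term is damped so that the sufficient descent condition holds. They suggested that this condition might also improve other methods with small storage. We study both points for convex functions with Lipschitz gradients under Wolfe line searches. First, we extend their modification to any memory. The smallest squared gradient norm after $N$ iterations is then $O(1/N)$, and $O(\kappa\ln(1/\varepsilon))$ iterations give relative accuracy $\varepsilon$ on uniformly convex functions with condition number $\kappa$. The constants depend neither on the dimension nor on the memory. The same theorem covers the Hager–Zhang and Dai–Kou directions and a corrected DFP direction. Second, we determine the worst case of the original SSML-BFGS method, with the scaling $s^Ty/\|s\|^2$, no restarts and an Armijo parameter of at most $1/2$. Over all dimensions and all Wolfe stepsizes, the smallest squared gradient norm has exact order $1/\ln N$, and the number of iterations needed to halve the error has exact order $\kappa\ln\kappa/\ln\ln\kappa$. Thus damping reduces the worst-case cost of finding a small gradient from exponential to polynomial.

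**Keywords** Unconstrained optimization · Conjugate gradient method · Quasi-Newton method · Sufficient descent · Wolfe line search · Worst-case complexity

**Mathematics Subject Classification** 90C25 · 90C53 · 90C60

## 1 Introduction

Nonlinear conjugate gradient methods and limited-memory quasi-Newton methods meet in the self-scaling memoryless BFGS (SSML-BFGS) method of Perry [1] and Shanno [2]. Its search direction has three terms. The codes CG_DESCENT [3] and CGOPT [4] discard the third term and nevertheless run faster, which Kou and Dai [5] described as a puzzle. They damped the third term so that the sufficient descent condition holds, and obtained better numerical results. They also suggested that imposing this condition could improve other methods with small storage. Their theorems establish convergence, but do not show that the modification makes the method faster.

The usual analysis of these methods bounds the angle between each search direction and the negative gradient. For a uniformly convex function with condition number $\kappa$, the estimate in [5, Theorem 4.1] leads in this way to $O(\kappa^5\ln(1/\varepsilon))$ iterations. With exact line searches, all the untruncated directions above reduce to the Polak–Ribière–Polyak direction, for which Das Gupta et al. [6] proved the bound $O(\kappa^2\ln(1/\varepsilon))$. For the limited-memory BFGS (L-BFGS) method, the linear rate of Liu and Nocedal [7] deteriorates with the dimension and the memory. Karimi and Vavasis [8] obtained optimal rates for a different kind of method, which switches between conjugate gradient and accelerated gradient steps.

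More is known for the full BFGS method. The trace and determinant argument of Powell [9] and of Byrd and Nocedal [10] yields the rates of the gradient method; see Jin et al. [11] and Ding et al. [12]. In that argument one matrix is carried through all iterations, and this same matrix generates the steps. Both properties are lost for the methods considered here.

This paper gives two sets of results for convex functions with an $L$-Lipschitz gradient. Let $\Delta$ denote the initial error in the function value.

(a) *Sufficient descent yields the rates of the gradient method.* Take a suitably normalized direction from the convex Broyden class, with any memory and with scaling parameter of order at most $L$. Change it by a vector of size $O(\|g_k\|)$ so that the sufficient descent condition holds. Then, under any Wolfe line search, $O(L\Delta/\varepsilon^2)$ iterations give $\|g_k\|\le\varepsilon$. In the uniformly convex case, $O(\kappa\ln(1/\varepsilon))$ iterations reduce the error by the factor $\varepsilon$. The constants are independent of the dimension and the memory (Theorem 4.1). This applies to the directions of [3–5], to a limited-memory extension of [5], and to a corrected DFP direction. The uncorrected DFP method can fail under the Wolfe conditions even on uniformly convex functions [13].

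(b) *The original SSML-BFGS method does not have these rates.* Let it use the scaling chosen in the experiments of [5], no restarts, and an Armijo parameter of at most $1/2$. In the worst case over all dimensions and Wolfe stepsizes, it needs $\exp(\Theta(L\Delta/\varepsilon^2))$ iterations to reach $\|g_k\|\le\varepsilon$. It needs $\Theta(\kappa\ln\kappa/\ln\ln\kappa)$ iterations to halve the error on uniformly convex functions (Theorems 5.1 and 5.2).

The proof of (a) adapts Powell's determinant argument to an auxiliary matrix that the algorithm never forms. The upper bounds in (b) use the idea behind Property (∗) of Gilbert and Nocedal [14], that a small step shortens the next direction. For the lower bounds we prescribe the iterates first, as Powell did in [15], and then apply an interpolation theorem of Taylor et al. [16].

Section 2 collects preliminaries, and Sect. 3 introduces the modified directions. Results (a) and (b) are proved in Sects. 4 and 5, respectively. Section 6 concludes.

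## 2 Preliminaries

We minimize a function $f:\mathbb R^n\to\mathbb R$ with gradient $g$ under the following assumption.

**Assumption 2.1** (i) $f$ is convex and $f^*=\inf f>-\infty$; (ii) $\|g(x)-g(z)\|\le L\|x-z\|$ for all $x,z$, where $\|\cdot\|$ is the Euclidean norm.

This implies (see [17, Theorem 2.1.5]) that $\|g(x)\|^2\le 2L(f(x)-f^*)$ and

$$f(x)\ge f(z)+g(z)^T(x-z)+\frac{1}{2L}\|g(x)-g(z)\|^2. \tag{1}$$

The methods have the form $x_{k+1}=x_k+\alpha_kd_k$ with $g_k^Td_k<0$, and they stop if $g_k=0$. With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, inequality (1) gives

$$\|y_k\|^2\le L\,s_k^Ty_k. \tag{2}$$

We call $f$ uniformly convex with modulus $\mu>0$ if $f-\frac\mu2\|\cdot\|^2$ is convex, and we then write $\kappa=L/\mu$. In this case,

$$s_k^Ty_k\ge\mu\|s_k\|^2,\qquad \|g_k\|^2\ge2\mu(f_k-f^*). \tag{3}$$

The stepsize $\alpha_k>0$ is required to satisfy

$$f_{k+1}\le f_k+\delta\, g_k^Ts_k+\eta_k, \tag{4}$$

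$$g_{k+1}^Ts_k\ge\sigma\, g_k^Ts_k, \tag{5}$$

where $0<\delta<\sigma<1$ and $\eta_k\ge0$. For $\eta_k\equiv0$ these are the *Wolfe conditions*. The improved Wolfe line search of [4,5] satisfies them with a summable sequence $\{\eta_k\}$. Condition (5) implies $s_k^Ty_k\ge-(1-\sigma)g_k^Ts_k>0$.

The direction of Kou and Dai is

$$d_{k+1}=-g_{k+1}+\left[\frac{g_{k+1}^Ty_k}{s_k^Ty_k}-\left(\tau+\frac{\|y_k\|^2}{s_k^Ty_k}\right)\frac{g_{k+1}^Ts_k}{s_k^Ty_k}\right]s_k+\xi\,\frac{g_{k+1}^Ts_k}{s_k^Ty_k}\,y_k, \tag{6}$$

where $0\le\xi\le1$ and the scaling parameter is normally chosen so that

$$\frac{s_k^Ty_k}{\|s_k\|^2}\le\tau\le\frac{\|y_k\|^2}{s_k^Ty_k}. \tag{7}$$

By (2), such a $\tau$ is at most $L$. The value $\xi=1$ gives the original SSML-BFGS method. The value $\xi=0$ gives the Hager–Zhang direction if $\tau=\|y_k\|^2/s_k^Ty_k$, and the Dai–Kou direction if $\tau=0$. The sufficient descent condition is

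$$-g_k^Td_k\ge c_1\|g_k\|^2\quad\text{for all }k\text{ and a constant }c_1>0. \tag{8}$$

The next lemma is needed only in Sect. 5.

**Lemma 2.1** *Let $L>0$ and $0\le\mu\le L/2$. Suppose that finitely many triples $(x_i,g_i,f_i)$ satisfy*

$$D_{ij}:=f_i-f_j-g_j^T(x_i-x_j)\ge\frac1L\|g_i-g_j\|^2+\mu\|x_i-x_j\|^2\quad\text{for all }i,j. \tag{9}$$

*Then there is a function $f$ with an $L$-Lipschitz gradient such that $f-\frac\mu2\|\cdot\|^2$ is convex, $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$.*

*Proof* By [16, Theorem 4], such a function exists if and only if, for all $i,j$,

$$2\left(1-\frac\mu L\right)D_{ij}\ge\frac1L\|g_i-g_j\|^2+\mu\|x_i-x_j\|^2-\frac{2\mu}L(g_i-g_j)^T(x_i-x_j).$$

This follows from (9), since $(g_i-g_j)^T(x_i-x_j)=D_{ij}+D_{ji}\ge0$. □

## 3 The Modified Limited-Memory BFGS Method

Suppose that iteration $k$ uses the pairs $(s_j,y_j)$ with $l_k\le j<k$, where $\{l_k\}$ is nondecreasing and $1\le l_k\le k$. Memory $m$ corresponds to $l_k=\max\{1,k-m\}$, and full memory to $l_k\equiv1$. For $\tau\ge0$, define

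$$P_j=I-\frac{s_jy_j^T}{s_j^Ty_j},\qquad U_j^\tau(X)=P_jXP_j^T+\tau\frac{s_js_j^T}{s_j^Ty_j},\qquad Q_k(\tau)=U_{k-1}^\tau\circ\dots\circ U_{l_k}^\tau(I).$$

Empty products and compositions are identities. For $\tau>0$, the matrix $Q_k(\tau)/\tau$ is the L-BFGS approximation to the inverse Hessian built from $I/\tau$. By induction,

$$Q_k(\tau)=\Pi_k\Pi_k^T+\tau W_k,\qquad \Pi_k=P_{k-1}\cdots P_{l_k}, \tag{10}$$

where $W_k\succeq0$ does not depend on $\tau$.

The first loop of the two-loop recursion computes $q_k=\Pi_k^Tg_k$. The direction $-Q_k(\tau)g_k$ is the sum of $-g_k$, a combination of the stored $s_j$, and the vector $g_k-q_k$, which is a combination of the stored $y_j$. Following Kou and Dai, we multiply this third term by $\xi_k\in[0,1]$ and obtain

$$d_k=-Q_k(\tau_k)g_k-(1-\xi_k)(g_k-q_k). \tag{11}$$

For $m=1$, this is exactly (6).

**Algorithm 3.1** *(Modified L-BFGS method)*

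*Step 0.* Choose $x_1$, $m\ge1$, $\xi\in[0,1)$ and $\varepsilon\ge0$. Set $d_1=-g_1$ and $k=1$.

*Step 1.* Stop if $\|g_k\|\le\varepsilon$.

*Step 2.* Find $\alpha_k>0$ satisfying (4) and (5), and set $x_{k+1}=x_k+\alpha_kd_k$.

*Step 3.* Keep the latest $\min\{k,m\}$ pairs, and choose $\tau_{k+1}$ in the interval (7).

*Step 4.* Compute $d_{k+1}$ by (11) with $\xi_{k+1}=\xi$. Increase $k$ by one and return to Step 1.

The modification costs $O(n)$ operations per iteration. On a strictly convex quadratic with exact line searches, one has $q_k=g_k$, and the method reduces to the linear conjugate gradient method, as L-BFGS does.

Our analysis uses only the following property of the directions.

**Definition 3.1** Let $\Lambda\ge L$ and $c_1,c_2>0$. The directions are *admissible* if they satisfy (8) and

$$d_k=-A_kg_k+z_k,\qquad 0\preceq A_k\preceq Q_k(\Lambda),\qquad \|z_k\|^2\le-c_2\,g_k^Td_k. \tag{12}$$

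When (8) holds, any correction with $\|z_k\|=O(\|g_k\|)$ satisfies the last inequality for some $c_2$. The algorithm does not need to know $\Lambda$.

**Lemma 3.1** *The direction (11) with $0\le\tau_k\le\Lambda$ and $0\le\xi_k\le1$ satisfies (12) with $c_2=2$, and*

$$-g_k^Td_k\ge\left(1-\frac{(1+\xi_k)^2}4\right)\|g_k\|^2. \tag{13}$$

*Proof* Put $r=g_k-q_k$, $A_k=Q_k(\tau_k)$ and $z_k=-(1-\xi_k)r$. By (10), we have $0\preceq A_k\preceq Q_k(\Lambda)$ and

$$-g_k^Td_k\ge\|q_k\|^2+(1-\xi_k)g_k^Tr=\|g_k\|^2-(1+\xi_k)g_k^Tr+\|r\|^2.$$

Minimizing the right side over $r$ gives (13). The right side is also at least $\frac12(1-\xi_k)(\|g_k\|^2+\|r\|^2)\ge\frac12\|z_k\|^2$. □

For $m=1$, inequality (13) is due to Kou and Dai [5, Lemma 3.1].

**Lemma 3.2** *Under Assumption 2.1, the following directions are admissible, with $c_1,c_2$ depending only on the fixed parameters of the method. In (i)–(iii), one may take $\Lambda=L$.*

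*(i) The directions of Algorithm 3.1.*

*(ii) The directions of the modified SSML-BFGS method [5] with $\xi<1$, for either of its rules for $\xi_k$, and the Hager–Zhang and Dai–Kou directions. Their truncations and any steepest descent restarts are allowed.*

*(iii) The SSML-BFGS directions with $\tau=\|y_k\|^2/s_k^Ty_k$.*

*(iv) The directions*

$$d_k=-\tau_kH_kg_k-\max\left\{0,\;c_1-\frac{\tau_k\,g_k^TH_kg_k}{\|g_k\|^2}\right\}g_k, \tag{14}$$

*where $0<\tau_k\le\Lambda$ and $H_k$ is obtained from $I/\tau_k$ by updates from the convex Broyden class, applied in order to the stored pairs.*

*Proof* Part (i) is Lemma 3.1. That lemma also covers the untruncated directions in (ii), because the second rule of [5] increases $\xi_k$ only as far as (8) remains true with a prescribed constant.

A restart, or a truncation in [4,5], gives $d_k=-(I-\zeta uu^T)g_k$ with $\|u\|=1$ and a fixed $\zeta\in[0,1)$. Then $-g_k^Td_k\ge\max\{(1-\zeta)\|g_k\|^2,\|d_k\|^2\}$, so we may take $A_k=0$ and $z_k=d_k$. The truncation in [3] gives a convex combination of $-g_k$ and the untruncated direction, and convex combinations preserve (8) and (12).

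In (iii), $z_k=0$ and $-g_k^Td_k=\|q_k\|^2+\|g_k-q_k\|^2\ge\frac12\|g_k\|^2$.

In (iv), each update of the inverse matrix preserves positive definiteness and equals the BFGS update minus a positive semidefinite matrix. Since $U_j^\tau$ preserves the order $\preceq$, induction gives $0\preceq\tau_kH_k\preceq Q_k(\tau_k)\preceq Q_k(\Lambda)$. Condition (8) holds by construction, and $\|z_k\|^2\le c_1^2\|g_k\|^2\le-c_1g_k^Td_k$. □

Part (iv) includes the ordinary DFP matrix, with $l_k\equiv1$, $\tau_k\equiv\tau$ and $\Lambda=\max\{L,\tau\}$. Adding a multiple of the identity, as in (14), is also the idea of the shifted variable metric methods of Vlček and Lukšan [18].

## 4 Global Complexity Analysis

The following theorem applies to all the directions in Lemma 3.2.

**Theorem 4.1** *Let Assumption 2.1 hold, let the directions be admissible, and let the stepsizes satisfy (4) and (5). Put*

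$$c_3=1+c_2+\sqrt{c_2/c_1},\qquad \chi=\frac{\delta(1-\sigma)c_1}{8c_3}.$$

*Then, for every $N\ge1$,*

$$\min_{k\le N}\|g_k\|^2\le\frac{\Lambda}{\chi N}\Big(f_1-f^*+\sum_{k\le N}\eta_k\Big). \tag{15}$$

*Now let $\eta_k\equiv0$. If every iterate is within distance $R$ of a minimizer, then*

$$f_{N+1}-f^*\le\frac{\Lambda R^2}{\chi N}. \tag{16}$$

*If $f$ is uniformly convex with modulus $\mu$, then*

$$f_{N+1}-f^*\le e^{-2\chi\mu N/\Lambda}(f_1-f^*). \tag{17}$$

The proof rests on a lower bound for the geometric mean of the stepsizes.

**Lemma 4.1** *Under the assumptions of Theorem 4.1,*

$$\Big(\prod_{k=1}^N\alpha_k\Big)^{1/N}\ge\frac{1-\sigma}{8c_3\Lambda}. \tag{18}$$

*Proof* For positive semidefinite matrices, write $X\lhd Y$ if $X\preceq2Y$ and $x^TXx\le x^TYx$ on a subspace of codimension at most one. This relation is preserved by every map $X\mapsto BXB^T+C$ with $C\succeq0$. If $X\lhd Y$ and $Y\succ0$, the Courant–Fischer theorem shows that all eigenvalues of $Y^{-1}X$ are at most $2$, and all but one are at most $1$. Hence $\det X\le2\det Y$.

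Write $U_j=U_j^\Lambda$ and set

$$a_j=\sqrt{\Lambda/s_j^Ty_j}\;s_j,\qquad b_j=y_j\big/\sqrt{\Lambda\, s_j^Ty_j}.$$

Then $a_j^Tb_j=1$, and $\|b_j\|\le1$ by (2). It follows that

$$x^TU_j(I)x=\|x-(a_j^Tx)b_j\|^2+(a_j^Tx)^2\ge\tfrac12\|x\|^2.$$

The left side equals $\|x\|^2$ when $a_j^Tx=0$. Therefore

$$I\lhd U_j(I). \tag{19}$$

For $1\le l\le k$, define $M_{l,k}=I+U_{k-1}\circ\dots\circ U_l(I)$, so that $M_{k,k}=2I$. We estimate its determinant when a pair is removed and when a pair is added.

Applying the map $X\mapsto I+U_{k-1}\circ\dots\circ U_{l+1}(X)$ to (19) with $j=l$ gives

$$\det M_{l+1,k}\le2\det M_{l,k}\qquad(l<k). \tag{20}$$

Adding $U_k(M_{l,k}-I)$ to both sides of (19) with $j=k$ gives

$$M_{l,k+1}\lhd P_kM_{l,k}P_k^T+2a_ka_k^T.$$

For $M\succ0$, the BFGS determinant formula reads $\det(P_kMP_k^T+2a_ka_k^T)=2(a_k^TM^{-1}a_k)\det M$. It can be checked by writing $x=x'+\lambda b_k$ with $a_k^Tx'=0$, which turns the quadratic form into $x'^TMx'+2\lambda^2$. Thus, with $M_k=M_{l_k,k}=I+Q_k(\Lambda)$,

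$$\det M_{l_k,k+1}\le4\,(a_k^TM_k^{-1}a_k)\det M_{l_k,k}. \tag{21}$$

Start from the index pair $(1,1)$, follow the additions and removals made during $N$ iterations, and then remove all remaining pairs. We arrive at $(N+1,N+1)$ after using each of (20) and (21) exactly $N$ times. Since the first and last matrices are both $2I$,

$$\prod_{k=1}^N8\,a_k^TM_k^{-1}a_k\ge1. \tag{22}$$

It remains to bound these factors. By (12) and the Cauchy–Schwarz inequality, every $x$ satisfies

$$(x^Td_k)^2\le(x^TA_kx+\|x\|^2)(g_k^TA_kg_k+\|z_k\|^2)\le(x^TM_kx)(g_k^TA_kg_k+\|z_k\|^2).$$

Taking $x=M_k^{-1}d_k$ and using (8) and (12), we obtain

$$d_k^TM_k^{-1}d_k\le-g_k^Td_k+g_k^Tz_k+\|z_k\|^2\le-c_3\,g_k^Td_k.$$

Together with (5), this yields

$$a_k^TM_k^{-1}a_k=\frac{\Lambda\alpha_k\,d_k^TM_k^{-1}d_k}{d_k^Ty_k}\le\frac{c_3\Lambda\alpha_k}{1-\sigma}.$$

Substitution into (22) proves (18). □

*Proof of Theorem 4.1* Put $\omega_k=\delta c_1\alpha_k$. By (4), (8), (18) and the arithmetic–geometric mean inequality,

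$$f_k-f_{k+1}+\eta_k\ge\omega_k\|g_k\|^2,\qquad\sum_{k\le N}\omega_k\ge\chi N/\Lambda.$$

Summation gives (15). Now let $\eta_k\equiv0$ and $\Delta_k=f_k-f^*$, where we may assume $\Delta_{N+1}>0$. In the setting of (16), convexity gives $\Delta_k\le R\|g_k\|$, and hence

$$\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\ge\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^2}\ge\frac{\omega_k}{R^2}.$$

Summation gives (16). Finally, (3) gives $\Delta_{k+1}\le(1-2\mu\omega_k)\Delta_k\le e^{-2\mu\omega_k}\Delta_k$, which proves (17). □

For $\delta\le1/2$, the order in (15) cannot be improved for Algorithm 3.1. Indeed, the linear conjugate gradient method attains it on the quadratics in [12, Proposition 4.1].

## 5 Comparison with the Original SSML-BFGS Method

In this section, the *original method* is (6) with $\xi=1$, $\tau=s_k^Ty_k/\|s_k\|^2$, $d_1=-g_1$ and no restarts. Its stepsizes satisfy the Wolfe conditions. The positive constants $c$ and $C$ depend only on $\delta$ and $\sigma$.

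**Theorem 5.1** *Let $N\ge2$.*

*(i) Under Assumption 2.1, every run of the original method satisfies*

$$\min_{k\le N}\|g_k\|^2\le C\,\frac{L(f_1-f^*)}{\ln N}.$$

*(ii) If $\delta\le1/2$, there are a function of $O(\ln N)$ variables that satisfies Assumption 2.1 and has a minimizer, and a run of the original method, such that*

$$\min_{k\le N}\|g_k\|^2\ge c\,\frac{L(f_1-f^*)}{\ln N}>0.$$

**Theorem 5.2** *Let $\kappa$ be sufficiently large, and consider the uniformly convex functions that satisfy Assumption 2.1 with $L/\mu=\kappa$.*

*(i) Starting from any iteration, the original method halves $f_k-f^*$ within $C\kappa\ln\kappa/\ln\ln\kappa$ iterations.*

*(ii) If $\delta\le1/2$, there are such a function of $O(\kappa)$ variables and a run of the original method with $f_k-f^*>\frac12(f_1-f^*)$ for all $k\le c\kappa\ln\kappa/\ln\ln\kappa$.*

The runs constructed for the lower bounds also satisfy the strong Wolfe condition $|g_{k+1}^Ts_k|\le\sigma|g_k^Ts_k|$.

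We first remove the step lengths from the recursion. Define

$$v_k=\frac{d_k}{-g_k^Td_k},\qquad E_k=-g_k^Ts_k,\qquad\theta_k=-g_{k+1}^Tv_k,\qquad h_k=\frac{g_{k+1}-\theta_kg_k}{1-\theta_k}.$$

Then $g_k^Tv_k=-1$, $s_k=E_kv_k$ and $h_k^Tv_k=0$. Condition (5) means $\theta_k\le\sigma$.

**Lemma 5.1** *The original method satisfies*

$$v_{k+1}=\frac{-h_k+\big[h_k^T(h_k-g_k)+\theta_k\|v_k\|^{-2}\big]v_k}{\|h_k\|^2+\theta_k^2\|v_k\|^{-2}}. \tag{23}$$

*In particular, an exact step ($\theta_k=0$) gives*

$$v_{k+1}=\Big(1-\frac{g_k^Tg_{k+1}}{\|g_{k+1}\|^2}\Big)v_k-\frac{g_{k+1}}{\|g_{k+1}\|^2}. \tag{24}$$

*Proof* Omit the index $k$. We have $y=(1-\theta)(h-g)$ and $s^Ty=(1-\theta)E$. The number $t=g_{k+1}^Ts/s^Ty$ equals $-\theta/(1-\theta)$, and $g_{k+1}-ty=h$. Hence (6) becomes $d_{k+1}=-h+(h^Ty/s^Ty-\tau t)s$. Since $\tau=(1-\theta)/(E\|v\|^2)$, this is the numerator of (23). Its inner product with $-g_{k+1}=-\theta g-(1-\theta)h$ is the denominator. □

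### 5.1 The Upper Bounds

Let $G_k$ be the denominator of (23), and put

$$\gamma_k=\|h_k-g_k\|\,\|v_k\|=\frac{\|y_k\|\,\|s_k\|}{s_k^Ty_k}\ge1.$$

Because $h_k\perp v_k$, the vector $-h_k+\theta_kv_k/\|v_k\|^2$ has norm $\sqrt{G_k}$. Thus (23) gives $\|v_{k+1}\|\le2\gamma_k/\sqrt{G_k}$. Also, $g_{k+1}=h_k-\theta_k(h_k-g_k)$ gives $\|g_{k+1}\|\le\gamma_k\sqrt{2G_k}$. Consequently,

$$\|h_k\|\,\|v_{k+1}\|\le2\gamma_k,\qquad\|g_{k+1}\|\,\|v_{k+1}\|\le3\gamma_k^2. \tag{25}$$

Suppose that $\|g_k\|\ge\varepsilon>0$ for $k_0\le k\le k_1$, and put

$$t_k=\varepsilon\|v_k\|,\qquad\lambda_k=\frac{\|y_k\|}{(1-\sigma)\varepsilon},\qquad S=\frac{2L(f_{k_0}-f^*)}{\delta(1-\sigma)^2\varepsilon^2}\ge1.$$

By (1) and (4), $\|y_k\|^2\le2LE_k\le2L(f_k-f_{k+1})/\delta$. Hence $\sum_{k\ge k_0}\lambda_k^2\le S$. Since $\theta_k\le\sigma$, both $\|h_k-g_k\|$ and $\|h_k-g_{k+1}\|$ are at most $\lambda_k\varepsilon$. In particular,

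$$1\le\gamma_k\le\lambda_kt_k\le\sqrt S\,t_k\qquad(k_0\le k\le k_1). \tag{26}$$

For $k_0\le k<k_1$, it now follows from (25) that

$$t_{k+1}\le3\gamma_k^2,\qquad\text{and}\qquad t_{k+1}\le4\lambda_kt_k\ \text{ if }\lambda_k\le\tfrac12. \tag{27}$$

*Proof of Theorem 5.1(i)* Take $k_0=1$, $k_1=N$ and $\varepsilon=\min_{k\le N}\|g_k\|$. By (26), $\log_2(3St_k)$ is nonnegative, and its initial value is at most $\log_2(3S)$. At most $64S$ steps have $\lambda_k>1/8$. By (26) and (27), each of these at most doubles the logarithm, while every other step lowers it by at least one. Therefore

$$N-1\le64S+2^{64S}\log_2(3S).$$

Thus $\ln N=O(S)$, which is the assertion. □

*Proof of Theorem 5.2(i)* Suppose that the error has not been halved between $k_0$ and $k_1=k_0+N$. By (3), we may take $\varepsilon^2=\mu(f_{k_0}-f^*)$, so that $S=2\kappa/(\delta(1-\sigma)^2)$. By (2) and (3), $\gamma_k^2\le\kappa$. Hence $t_{k_0}\le3\kappa$, by (25) if $k_0>1$ and directly if $k_0=1$.

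At most $4S$ steps have $\lambda_k>1/2$, and for these (26) and (27) give $t_{k+1}\le3\sqrt\kappa\,\lambda_kt_k$. Multiplying over all steps and using the arithmetic–geometric mean inequality, we obtain

$$S^{-1/2}\le t_{k_1}\le3\kappa\cdot\kappa^{2S}(16S/N)^{N/2}.$$

So $x=N/(16S)$ satisfies $x\ln x\le C\ln\kappa$. It follows that $x=O(\ln\kappa/\ln\ln\kappa)$. □

### 5.2 The Lower Bounds

The construction makes both estimates in (27) occur. An inexact step that nearly rescales the gradient squares the length of $v_k$. The length gained in this way is then used up in many steps that make almost no progress.

Fix $\theta=\min\{\sigma,1/64\}$, and let $\iota>0$ be sufficiently small in terms of $\theta$. Until the end of Lemma 5.2, the constants in $O(\cdot)$ depend only on $\theta$. We prescribe the gradients and let (23) determine the directions.

The run takes place in $\mathbb R^{T+2}$, with coordinate vectors $e_1,e_2,\dots$, and has $T$ blocks. A block consists of the following steps, whose vectors are defined below. In the first block, the first three rows are replaced by two starting steps with $E_k=1$.

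| Step | Gradient at its start | Direction $v_k$ | $\theta_k$ | $E_k$ |
|---|---|---|---|---|
| idle, $0\le j<\nu$ | $g^{(j)}$ | $v^{(j)}$ | $0$ | $1/\nu$ |
| turning | $g^{(\nu)}$ | $v^{(\nu)}$ | $\theta$ | $1$ |
| resetting | $\hat g$ | $\hat v$ | $0$ | $1$ |
| squaring | $p$ | $Kw-p$ | $\theta$ | $1$ |
| long | $\bar g$ | $\bar v$ | $0$ | $300$ |

Here $p=p_i$ and $w=w_i$ are orthonormal, and $K=K_i\ge1/\iota$. The block index $i$ is omitted when it is clear.

*The starting steps.* Put $\rho=4/\iota$ and

$$g_1=\rho e_1,\qquad g_2=\rho^2e_2,\qquad g_3=p_1=\rho^{-1}e_1+\rho^{-2}e_2+\sqrt{1-\rho^{-2}-\rho^{-4}}\,e_3.$$

The first step is exact, with $v_1=-e_1/\rho$ and $v_2=v_1-e_2/\rho^2$. Next, $\theta_2=\rho^{-2}+\rho^{-4}=\|v_2\|^2\le\sigma$, $h_2=e_3-e_2+O(1/\rho)$ and $-h_2^Tg_2=\rho^2/(1-\theta_2)$. Formula (23) gives

$$v_3=-\frac\rho2e_1+O(1),\qquad-g_2^Tv_3=\frac{\|h_2\|^2+1}{\|h_2\|^2+\theta_2}\in[1,2].$$

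Since $p_1^Tv_3=-1$, we can write $v_3=K_1w_1-p_1$ with a unit vector $w_1\perp p_1$ and $K_1=\rho/2+O(1)\ge1/\iota$. Then

$$g_j^Tp_1=1,\qquad-\rho\le g_j^Tw_1\le0\qquad(j=1,2). \tag{28}$$

*The squaring step.* Choose $h=-\theta(w+Kp)/(3+3K^2)$, which is orthogonal to $Kw-p$. Let the next gradient be $\bar g=\theta p+(1-\theta)h$. Substitution into (23) gives

$$\bar v=\frac{\big(3+3K^2+(9+\theta)K\big)w-(9+\theta)p}{10\theta}. \tag{29}$$

Thus $K_i^2\le\|\bar v_i\|=O(K_i^2)$. Define $\psi_i\in(0,4/K_i^2]$ and an orthonormal triple for the next block by

$$u_{i+1}=\frac{\bar v_i}{\|\bar v_i\|}=w_i\cos\psi_i-p_i\sin\psi_i,\qquad p_{i+1}=p_i\cos\psi_i+w_i\sin\psi_i,\qquad w_{i+1}=e_{i+3}. \tag{30}$$

*The long step and the idle steps.* Each block $i\ge2$ has two parameters, an integer $\nu\ge0$ and a number $\beta\in(0,\iota]$. They will be chosen so that

$$\nu\beta\le\iota,\qquad V:=\beta^\nu\|\bar v_{i-1}\|\ge1/\iota,\qquad\sum_{i\le T}K_i^{-4}\le\iota. \tag{31}$$

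The long step of block $i-1$ ends at the gradient $g^{(0)}=8p-w/V$. This step is exact, since $g^{(0)}\perp u$. By (24) and $\|\bar g_{i-1}\|\le2\theta$, we have $v^{(0)}=b\bar v_{i-1}-g^{(0)}/\|g^{(0)}\|^2$ with $0.9\le b\le1.1$. For $0\le j<\nu$, put

$$g^{(j+1)}=\frac1{1-\beta}\Big(g^{(j)}+\frac{v^{(j)}}{\|v^{(j)}\|^2}\Big).$$

These steps are also exact, and (24) gives $v^{(j+1)}=\beta v^{(j)}-g^{(j+1)}/\|g^{(j+1)}\|^2$. The two terms are orthogonal, so $\|v^{(j)}\|\ge0.9V\beta^{j-\nu}$. Hence

$$\|g^{(j+1)}-g^{(j)}\|=O(\beta). \tag{32}$$

All these vectors lie in the plane spanned by $g^{(0)}$ and $u$. Using $\nu\beta\le\iota$, we obtain for $0\le j\le\nu$

$$g^{(j)}=(1+O(\iota))g^{(0)}+r_j'u,\qquad v^{(j)}=\big(bV\beta^{j-\nu}+O(\iota)\big)u-\big(\tfrac1{64}+O(\iota)\big)g^{(0)}. \tag{33}$$

Here $r_j'=O(\iota)$, and $r_j'\ge0$ because every $v^{(j)}$ has a positive component along $u$.

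*The turning step.* Let $\tilde w=w-(w^Tv^{(\nu)})v^{(\nu)}/\|v^{(\nu)}\|^2$, and choose $h=-t\tilde w$. The numerator of (23) is then

$$tw+\Big(t^2\|\tilde w\|^2+t\,w^Tg^{(\nu)}+\theta\|v^{(\nu)}\|^{-2}\Big)v^{(\nu)}.$$

We have $w^Tg^{(\nu)}=-(1+O(\iota))/V$ and $\|v^{(\nu)}\|\ge0.9V$. So the expression in parentheses is positive at $t=0$ and negative at $t=2\theta/V$. Choose a root $t$ between these values, and let $\hat g=\theta g^{(\nu)}-(1-\theta)t\tilde w$. By (33),

$$\hat g=(8\theta+O(\iota))p+\hat r'u-\hat r''w,\qquad0\le\hat r'=O(\iota),\qquad\frac\theta{2V}\le\hat r''\le\frac{4\theta}V.$$

The new direction is $\hat v=w/\hat r''$.

*The resetting step.* The next gradient is $p$, so this step is exact. By (24), the next direction is $Kw-p$, where

$$K=(1-\hat g^Tp)/\hat r'',\qquad V\le K=O(V). \tag{34}$$

This completes the definition of a block. We end the data at the gradient $\bar g$ of block $T$. All gradients except $g_1$ and $g_2$ have norm at most $9$.

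**Lemma 5.2** *Assume (31), and put $\pi_{jl}=-g_j^Tv_l$. If $j$ and $l$ belong to the same block, or if step $l$ is long, then*

$$\pi_{jl}\ge\tfrac34\quad(j\le l),\qquad\pi_{jl}\le\tfrac14\quad(j>l). \tag{35}$$

*In all other cases, $\pi_{jl}\ge0$ for $j\le l$ and $\pi_{jl}\le9$ for $j>l$. Moreover, $g_j^Tp_T\ge\theta/2$ for all $j$.*

*Proof* For $l=1,2$, (35) holds for every $j$, because $\pi_{11}=\pi_{12}=\pi_{22}=1$, $\pi_{21}=0$ and $\|v_1\|,\|v_2\|=O(\iota)$. Apart from these two steps, the gradients and directions of a block have the forms

$$g=rp+r'u-r''w,\qquad v=-Yp+Xu+Zw,$$

with nonnegative coefficients and $r',r''=O(\iota)$. The terms in $u$ are absent in the first block. Up to $O(\iota)$, the coefficient $r$ equals $8$, $8\theta$, $1$ and $\theta$ for $g^{(j)}$, $\hat g$, $p$ and $\bar g$, respectively. By (28), $g_1$ and $g_2$ act on the span of $p_1,w_1$ in the same way, with $r=1$ and $0\le r''\le\rho$.

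*Case (i): the same block.* Here $\pi=rY-r'X+r''Z$. We take the directions in turn.

For $v^{(l)}$, measure angles in the plane of (33) from $g^{(0)}$ towards $u$. Let $\phi_j$ be the angle of $g^{(j)}$, and let $\phi_{\nu+1}$ be that of the normal to $v^{(\nu)}$ close to $g^{(0)}$. These angles are $O(\iota)$, and

$$-g^{(j)T}v^{(l)}=\|g^{(j)}\|\,\|v^{(l)}\|\sin(\phi_{l+1}-\phi_j).$$

The value is $1$ for $j=l$, so the angles increase. Hence the value is at least $\|g^{(j)}\|/\|g^{(l)}\|\ge3/4$ for $j\le l$, and is nonpositive for $j>l$. For the later gradients $\hat g,p,\bar g$, (33) gives $\pi\le1/8+O(\iota)$.

For $\hat v$, we have $\pi=r''/\hat r''$. This is at least $1$ for $g^{(j)}$ and $\hat g$, zero for $p$, and $O(1/K)$ for $\bar g$.

For $Kw-p$, we have $\pi=r+r''K$. This equals $\theta$ for $\bar g$ and, by (34), equals $1$ for $\hat g$. The other gradients have $r\ge1$.

For $\bar v$, (29) gives $\pi\ge r(9+\theta)/(10\theta)\ge3/4$.

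*Case (ii): the gradient belongs to an earlier block $a<i$ than the direction.* By (30),

$$g^Tp_{a+1}=r\cos\psi_a-r''\sin\psi_a=r+O(\iota),\qquad g^Tu_{a+1}\le0.$$

This also holds for $g_1,g_2$, since $\rho\psi_1=O(\iota)$. The gradient is orthogonal to every $w_i$ with $i>a$, and $\prod_i\cos\psi_i=1-O(\iota)$ by (31). Repeated use of (30) therefore gives $g^Tp_i\ge\theta-O(\iota)$ and $g^Tu_i\le0$ for all $i>a$. Thus $\pi\ge(\theta-O(\iota))Y$. This is nonnegative, and is at least $3/4$ for a long step. The assertion about $p_T$ follows as well.

*Case (iii): the gradient belongs to a later block $a>i$ than the direction.* Such a gradient is orthogonal to every $u_i$ with $i<a$. Solving (30) for $p_i,w_i$ and going backwards from block $a$ gives $g^Tp_i>0$ and $g^Tw_i\ge0$. Hence $\pi\le9Y\le9$ for a step that is not long. The long direction is a positive multiple of $u_{i+1}$, and $g^Tu_{i+1}\ge0$, so $\pi\le0$ in that case. □

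From now on $\iota$ is fixed, and constants may depend on it. Define

$$x_1=0,\qquad f_1=0,\qquad x_{k+1}=x_k+E_kv_k,\qquad f_{k+1}=f_k-E_k/2.$$

Since $0\le\theta_k\le\sigma$, all steps satisfy the strong Wolfe conditions when $\delta\le1/2$. By Lemma 5.1, they form a run of the original method on any function that interpolates the data.

**Lemma 5.3** *Under (31), the data satisfy (9) with $L=C$ and $\mu=c/(T+\max_iK_i^4)$.*

*Proof* Fix two iterates $x_i\ne x_j$. Let $\Sigma$ be the sum of the $E_l$ over the steps between them, and let $J$ of these steps be long. We have

$$D_{ij}=\sum_{l=j}^{i-1}E_l\big(\pi_{jl}-\tfrac12\big)\quad(i>j),\qquad D_{ij}=\sum_{l=i}^{j-1}E_l\big(\tfrac12-\pi_{jl}\big)\quad(i<j).$$

The steps not covered by (35) lie in at most $J$ blocks, and their $E_l$ sum to at most $4$ in each block. Since $\Sigma\ge300J$, Lemma 5.2 gives

$$D_{ij}\ge\Sigma/4-36J\ge\Sigma/8. \tag{36}$$

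Next, $\|g_i-g_j\|^2\le C\Sigma$. If $\Sigma\ge1$, this holds because the gradients are bounded. If $\Sigma<1$, all the steps involved are idle, and (32) gives $\|y_l\|=O(1/\nu)=O(E_l)$ for each of them.

Finally, each direction has the form $Xu+Zw+O(1)$ with $X,Z=O(\max_aK_a^2)$. The vectors $u_a$ are orthonormal, and so are the vectors $w_a$. The $E_l$ sum to at most $304$ in each block. Therefore

$$\|x_i-x_j\|^2\le C\big(\Sigma\max_aK_a^4+\Sigma^2\big)\le C'\big(\max_aK_a^4+T\big)\Sigma.$$

These two estimates and (36) prove (9). □

*Proof of Theorem 5.1(ii)* Take $\nu=0$ in blocks $2,\dots,T-1$. By (29) and (34), $K_i\ge K_{i-1}^2$ in these blocks, and so $\|\bar v_{T-1}\|\ge\iota^{-2^{T-1}}$. In block $T$, take $\nu=2^{\lfloor T/2\rfloor}$ and $\beta=\iota/\nu$. Then (31) holds for all large $T$. Choose such a $T=O(\ln N)$ with $\nu\ge N$.

Let $x_e$ be the last iterate, and let $L$ be the constant of Lemma 5.3. Add the triple

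$$x_0=x_e-tp_T,\qquad g_0=0,\qquad f_0=f_e-t\theta/4,\qquad\text{where }t=4\rho^4/(\theta L).$$

For every $j\ge1$, we have $D_{j0}=f_j-f_0\ge t\theta/4$. Lemmas 5.2 and 5.3 also give

$$D_{0j}=D_{ej}-t\theta/4+t\,g_j^Tp_T\ge t\theta/4.$$

Since $t\theta/4\ge\|g_j\|^2/L$, the enlarged data satisfy (9) with $\mu=0$. The function given by Lemma 2.1 has the minimizer $x_0$, and $L(f_1-f^*)=O(T)=O(\ln N)$. On the other hand, $\|g_k\|\ge\theta/2$ for all $k\le N$. □

*Proof of Theorem 5.2(ii)* Let $B$ be large, and put $T=3\lfloor\iota B^4/6\rfloor$. In block $i\ge2$, take $\nu=0$ if $\|\bar v_{i-1}\|\le B/\iota$. Otherwise, let $\nu\ge1$ be the largest integer with $(\nu/\iota)^\nu\le\|\bar v_{i-1}\|/B$, and put $\beta=(B/\|\bar v_{i-1}\|)^{1/\nu}$. In this second case, $\nu\beta\le\iota$ and $V=B$.

In the first case $K_i\ge K_{i-1}^2$, so the second case occurs within $O(\ln\ln B)$ blocks. It then persists, since $\|\bar v_i\|\ge K_i^2\ge B^2$, and every subsequent block has $\nu\ge c\ln B/\ln\ln B$. Moreover, $K_i=O(B)$ throughout, and $\sum_iK_i^{-4}\le2\iota^4+T/B^4\le\iota$. Thus (31) holds.

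Lemmas 2.1 and 5.3 give a uniformly convex function with $L/\mu\le CB^4$. Choose $B=(\kappa/C)^{1/4}$. The first $T/3$ blocks contain at least $c\kappa\ln\kappa/\ln\ln\kappa$ iterations, and they lower $f$ by at most $152T/3$. Since $f_1-f^*\ge150(T-1)$, this is less than half of the initial error. □

## 6 Conclusions

For convex functions with Lipschitz gradients, damping the third term changes the worst-case order of the SSML-BFGS method. With any fixed $\xi\in[0,1)$, the number of Wolfe steps needed to reach $\|g_k\|\le\varepsilon$ is at most proportional to $L(f_1-f^*)/\varepsilon^2$. With $\xi=1$, the scaling $s_k^Ty_k/\|s_k\|^2$, $\delta\le1/2$ and no restarts, it can be exponential in this quantity. This gives a worst-case explanation of why two-term methods can beat the three-term method from which they were derived.

Theorem 4.1 also supports the wider suggestion of Kou and Dai. Once the sufficient descent condition is imposed by a correction of the size of the gradient, the whole convex Broyden class has the rates of the gradient method, whatever the memory.

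These results do not predict average running times. The lower bounds use specially chosen Wolfe stepsizes and dimensions that grow with $N$ or $\kappa$, and they do not apply to the scaling $\|y_k\|^2/s_k^Ty_k$, which already ensures sufficient descent. Convexity enters Lemma 4.1 only through (2). For nonconvex functions, Powell's example [15] shows that a further safeguard, such as the truncation in [5], is needed.
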